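# On the Approximate Realization of M-Functions by Networks of Elements with Fewer Terminals

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A=(a_{ij})$ be a matrix with nonpositive off-diagonal entries and nonnegative column sums. Then $Ax$ is the vector of effluxes of a linear network in the state $x$: a flow $-a_{ij}x_j$ passes from node $j$ to node $i$, and the column sums account for leakage. Birkhoff and Kellogg (1966) and Porsching (1969) studied nonlinear networks of the same pairwise form,

$$f_i(x)=\sum_{j\ne i}\varphi_{ij}(x_i,x_j),\qquad i=1,\dots,n,\tag{1.1}$$

with monotone conductance functions $\varphi_{ij}$. In his theory of M-functions, Rheinboldt (1970, Section 5) showed that this form can be dispensed with. Apart from continuity and connectivity assumptions, the comparison, existence, and convergence theorems require only that

$$f_i\text{ is antitone in }x_j\text{ for }j\neq i,\qquad f_1+\dots+f_n\text{ is isotone}.\tag{1.2}$$

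We call a continuous mapping $F:R^n\to R^n$ satisfying (1.2) an *$n$-terminal element*. It is *conservative* if $f_1+\dots+f_n\equiv0$. Every element becomes a surjective M-function on adding $\delta I$, $\delta>0$.

A general element is not of the form (1.1). A network, however, may have interior nodes. When these are in equilibrium, the effluxes from the terminals are functions of the terminal states, and this *response* of the network need not be of the form (1.1) either. Does (1.2) then describe anything more than the responses of Birkhoff–Kellogg networks and their limits? If it does, are elements with some bounded number of terminals enough to generate all others? These questions appear not to have been considered. For conservative elements, and with no bound on the number of interior nodes, we obtain the following answer.

> *Let $k\ge2$. Every conservative $n$-terminal element is a limit of responses of networks of elements with at most $k$ terminals if and only if $n\le\max(3,k)$.*

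Section 2 contains the definitions. In Section 3 we characterize, for every $n$, the elements which are limits of responses of Birkhoff–Kellogg networks. They are given by an infinite family of linear inequalities indexed by submodular set functions. In Section 4 these inequalities are proved for all conservative three-terminal elements. In Section 5 we construct, for each $n\ge4$, a conservative $n$-terminal element whose distance on the unit cube from every response of a network of smaller elements is at least $1/(2n^{14})$. It follows that for $n\geq 4$ the approximable elements are nowhere dense. For elements with leakage, the criterion above remains valid except possibly when $n=3$ and $k=2$; that case is left open.

Earlier work concerns related but different problems. Chua and Curtin (1978) synthesized reciprocal piecewise-linear resistors from two-terminal resistors with the help of a transformer, which is not available here. Calvert (2003) proved that strongly monotone Lipschitz multiterminal resistors are closed under interconnection. Van der Schaft, Besselink, and Huijzer (2024) gave conditions under which the elimination of interior nodes preserves the pairwise form, and named nonlinear synthesis as a topic for research. Van Waarde, Scellier, and Nguyen (2026) showed that the *potentials* at unloaded nodes of monotone resistor networks approximate every continuous, isotone, shift-equivariant mapping. Section 5 shows that there is no such universality for the *effluxes* within the class (1.2).

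The closest precedents come from discrete optimization. Cubic submodular functions of Boolean variables can be expressed by quadratic ones with hidden variables [Billionnet and Minoux (1985)], while some quartic ones cannot [Živný, Cohen, and Jeavons (2009)]. There the variables take two values and an energy is minimized, whereas our elements have real states and need not be gradients. Živný, Cohen, and Jeavons use weight-preserving nonexpansive mappings of the cube to test submodular functions. We borrow this pairing and use it in the opposite direction.

## 2. Elements, Networks, and Their Responses

The space $R^n$ carries the componentwise ordering, with minimum $x\wedge y$ and maximum $x\vee y$. We write $N=\{1,\dots,n\}$, $e^i$ for the unit vectors, $e^X=\sum_{i\in X}e^i$, and $t^+=\max(t,0)$. The words *isotone* and *antitone* mean nondecreasing and nonincreasing. A mapping with the first property in (1.2) is *off-diagonally antitone*. It is an *M-function* if, in addition, $Fx\le Fy$ implies $x\le y$.

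**Definition 2.1.** The class of continuous mappings $F:R^n\to R^n$ satisfying (1.2) is denoted by $\mathscr D_n$, and the subclass of conservative ones by $\mathscr C_n$. Both carry the topology of uniform convergence on bounded sets.

The following inequality is standard; compare Rheinboldt (1970, (5.6)) and Crandall and Tartar (1980).

**Lemma 2.2.** *Let $F\in\mathscr D_n$ and $S\subset N$. If $x_i\ge y_i$ for $i\in S$ and $x_i\le y_i$ for $i\notin S$, then*

$$\sum_{i\in S}f_i(x)\ge\sum_{i\in S}f_i(y).$$

*Proof.* By (1.2),

$$\sum_{i\in N}f_i(x)\ge\sum_{i\in N}f_i(x\wedge y)\ge\sum_{i\in S}f_i(y)+\sum_{i\notin S}f_i(x).\qquad\square$$

For $G=F+\delta I$, $\delta>0$, this gives $\sum(g_i(x)-g_i(y))^+\ge\delta\sum(x_i-y_i)^+$. Hence $G$ is an M-function, and $\|Gx-Gy\|_1\ge\delta\|x-y\|_1$. Its range is therefore closed, and it is open by invariance of domain. Thus $G$ is surjective.

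**Definition 2.3.** A *$k$-network* with terminal set $N$ consists of a finite set of nodes $V\supset N$, finitely many subsets $V_\alpha\subset V$ with at most $k$ nodes each, and elements $G^\alpha:R^{V_\alpha}\to R^{V_\alpha}$. The efflux from the node $v$ in the state $u\in R^V$ is

$$g_v(u)=\sum_{\alpha:\,v\in V_\alpha}g_v^\alpha(u),$$

where $G^\alpha$ is evaluated at the restriction of $u$ to $V_\alpha$. The network is *conservative* if all $G^\alpha$ are. A state $u$ is an *equilibrium over* $x\in R^n$ if

$$u_i=x_i\quad(i\in N),\qquad g_v(u)=0\quad(v\notin N).$$

The network is *solvable* if it has an equilibrium over every $x$. Its *response* $R:R^n\to R^n$ is then given by $r_i(x)=g_i(u)$, $i\in N$.

Equilibria need not be unique, but the next lemma shows that the response is well-defined.

**Lemma 2.4.** *If $u$ is an equilibrium and $u'$ is any state with the same terminal values, then*

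$$|g_i(u')-g_i(u)|\le\sum_{v\notin N}|g_v(u')|,\qquad i\in N.\tag{2.1}$$

*For a solvable network, $r_i$ is isotone in $x_i$ and antitone in the other variables.*

*Proof.* The mapping $G=(g_v)$ is itself an element. Lemma 2.2 with $S=\{i\}\cup\{v\notin N\mid u'_v>u_v\}$ gives one half of (2.1), and interchanging $u$ and $u'$ gives the other.

Now let $u$ and $u'$ be equilibria over $x$ and $x'$, where $x'_i\ge x_i$ and $x'_j\le x_j$ for $j\ne i$. The same choice of $S$ gives $r_i(x')\ge r_i(x)$. $\square$

By a *Birkhoff–Kellogg network* we mean a 2-network on at least two nodes with

$$g_v(u)=\sum_{w\ne v}\varphi_{vw}(u_v,u_w).$$

Here each $\varphi_{vw}$ is continuous, strictly isotone and surjective in its first variable, and strictly antitone and surjective in its second, and $\varphi_{vw}(s,t)+\varphi_{wv}(t,s)$ is isotone. Such a network has exactly one equilibrium over every $x$ [Rheinboldt (1970), Theorem 5.6 and the discussion following it, with constant boundary functions].

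**Definition 2.5.** An element $F\in\mathscr D_n$ is *$k$-approximable* if it is the pointwise limit of a sequence of responses of solvable $k$-networks.

**Lemma 2.6.** *If a sequence of responses converges to $F\in\mathscr D_n$ on a dense subset of $R^n$, then it converges uniformly on bounded sets.*

*Proof.* Given $x$ and $i$, choose $p,q$ in the dense set, close to $x$, with $p_i<x_i<q_i$ and $p_j>x_j>q_j$ for $j\ne i$. The box with opposite corners $p,q$ is a neighborhood of $x$. By Lemma 2.4, the $i$-th component of each response lies between $r_i(p)$ and $r_i(q)$ on this box. The continuity of $f_i$ and a finite covering complete the proof. $\square$

## 3. The Submodular Condition for Networks of Two-Terminal Elements

Let $P$ be a nonempty finite set. A real function $\rho$ on the subsets of $P$ is *submodular* if

$$\rho(S\cup\{p\})+\rho(S\cup\{q\})-\rho(S\cup\{p,q\})-\rho(S)\ge0\tag{3.1}$$

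for distinct $p,q\notin S$. Equivalently, $\rho(S\cup\{p\})-\rho(S)$ is antitone in $S\subset P\setminus\{p\}$. A submodular $\rho$ will be called *admissible* if $\rho\ge0$ and $\rho(\emptyset)=\rho(P)=0$.

Each linear order $\sigma$ on $P$ determines the *greedy vector* $\lambda^\sigma\in R^P$ of Edmonds (1970),

$$\lambda^\sigma(p)=\rho(\{q\mid q\ge_\sigma p\})-\rho(\{q\mid q>_\sigma p\}).$$

We write $\langle\cdot,\cdot\rangle$ for the scalar product of $R^P$ and introduce the polyhedral cones

$$K(\sigma)=\{c\in R^P\mid c(p)\ge c(q)\text{ whenever }p>_\sigma q\},$$

$$K(\sigma,\tau)=\{c\in R^P\mid c(p)\ge c(q)\text{ whenever }p>_\sigma q\text{ and }p<_\tau q\}.$$

Note that $K(\tau,\sigma)=-K(\sigma,\tau)$ and $K(\sigma,\sigma)=R^P$. The next lemma is a form of the known description of submodular polyhedra by their edge directions [see, e.g., Postnikov, Reiner, and Williams (2008)].

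**Lemma 3.1.** *A family of vectors $\lambda^\sigma\in R^P$, indexed by all linear orders on $P$, consists of the greedy vectors of a submodular function if and only if*

$$\langle\lambda^\sigma-\lambda^\tau,c\rangle\ge0\qquad\text{for all }\sigma,\tau\text{ and }c\in K(\sigma,\tau).\tag{3.2}$$

*This function can be taken admissible if and only if, in addition,*

$$\langle\lambda^\sigma,c\rangle\ge0\qquad\text{for all }\sigma\text{ and }c\in K(\sigma).\tag{3.3}$$

*Proof.* Suppose that $p$ is moved from just below $q$ to just above $q$, and let $S$ be the set of points above both. The greedy vector changes by $\gamma(e^p-e^q)$, where $\gamma$ is the left side of (3.1). We can pass from $\tau$ to $\sigma$ by such exchanges, using only pairs with $p>_\sigma q$ and $p<_\tau q$. Thus submodularity implies (3.2).

Conversely, assume (3.2). If $\sigma$ arises from $\tau$ by one such exchange, then $K(\sigma,\tau)$ is the half-space $c(p)\ge c(q)$. Hence $\lambda^\sigma-\lambda^\tau=\gamma(e^p-e^q)$ with $\gamma\ge0$. Set $\rho(S)=\sum_{p\in S}\lambda^\sigma(p)$, where $\sigma$ is any order having $S$ as an upper segment. Any two such orders are joined by exchanges inside $S$ or inside $P\setminus S$, so $\rho$ is well-defined. Its greedy vectors are the $\lambda^\sigma$, and $\gamma\ge0$ is (3.1).

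The last statement holds because $K(\sigma)$ is generated by the constants and the indicator functions of the upper segments of $\sigma$. $\square$

Now let $P\subset R^n$ be finite. Orders $\sigma_1,\dots,\sigma_n$ on $P$ are *coordinate orders* if $p>_{\sigma_i}q$ implies $p_i\ge q_i$. They are unique when $P$ is in *general position*, that is, when no two points of $P$ agree in any coordinate.

**Theorem 3.2.** *For $F\in\mathscr D_n$ the following statements are equivalent:*

(a) *$F$ is 2-approximable.*

(b) *For every finite $P\subset R^n$, all coordinate orders on $P$, and every admissible $\rho$,*

$$\sum_{i=1}^n\sum_{p\in P}\lambda^{\sigma_i}(p)\,f_i(p)\ge0.\tag{3.4}$$

(c) *The condition in* (b) *holds for all finite $P$ in general position.*

(d) *$F$ is the limit, uniformly on bounded sets, of responses of Birkhoff–Kellogg networks.*

*If $F$ is conservative, the networks in* (d) *can be chosen conservative.*

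*Proof.* The implications (b) ⇒ (c) and (d) ⇒ (a) are evident.

(a) ⇒ (b). It suffices to prove (3.4) for the response of a solvable 2-network. Choose an equilibrium $u^p$ over each $p\in P$. For each interior node $v$ choose an order $\sigma_v$ such that $p>_{\sigma_v}q$ implies $u^p_v\ge u^q_v$. Put $c^\alpha_v(p)=g^\alpha_v(u^p)$. We claim that

$$\sum_{v\in V_\alpha}\langle\lambda^{\sigma_v},c_v^\alpha\rangle\ge0\qquad\text{for every }\alpha.\tag{3.5}$$

Summation over $\alpha$ then gives (3.4), since the interior effluxes vanish.

If $V_\alpha=\{v\}$, then $c_v^\alpha\in K(\sigma_v)$, and (3.3) applies. Let $V_\alpha=\{v,w\}$, and write $a=c^\alpha_v$, $b=c^\alpha_w$, $\sigma=\sigma_v$, $\tau=\sigma_w$. Let $\omega$ order $P$ by the values of $a+b$, with ties broken by $\sigma$.

Since $g_v^\alpha+g_w^\alpha$ is isotone, $p>_\sigma q$ and $p>_\tau q$ together imply $p>_\omega q$. Hence, if $p>_\sigma q$ and $p<_\omega q$, then $p<_\tau q$, and Lemma 2.2 gives $a(p)\ge a(q)$. Thus $a\in K(\sigma,\omega)$, and likewise $b\in K(\tau,\omega)$. By Lemma 3.1,

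$$\langle\lambda^\sigma,a\rangle+\langle\lambda^\tau,b\rangle\ge\langle\lambda^\omega,a+b\rangle\ge0.$$

(c) ⇒ (d). Fix $P$ in general position. Let $V$ consist of the terminals and of one interior node for each linear order on $P$. Then every node $v$ has an order $\sigma_v$. Define the state $u^p$ by letting $u_i^p=p_i$ at the terminals, and by letting $u^p_v$ be the number of points $q\le_{\sigma_v}p$ at the interior nodes.

We seek vectors $b_v\in K(\sigma_v)$ and $c_{vw}=-c_{wv}\in K(\sigma_v,\sigma_w)$ such that, for all $p\in P$,

$$b_v(p)+\sum_{w\ne v}c_{vw}(p)=\begin{cases}f_v(p),&v\in N,\\0,&v\notin N.\end{cases}\tag{3.6}$$

The possible left sides form a polyhedral cone. If (3.6) has no solution, Farkas' lemma provides vectors $\mu_v\in R^P$ with

$$\langle\mu_v-\mu_w,c\rangle\ge0\ \text{ on }K(\sigma_v,\sigma_w),\qquad\langle\mu_v,b\rangle\ge0\ \text{ on }K(\sigma_v),\qquad\sum_{i\in N}\langle\mu_i,f_i\rangle<0.$$

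Since $K(\sigma,\sigma)=R^P$, the vector $\mu_v$ depends only on $\sigma_v$. By Lemma 3.1 the $\mu_v$ are the greedy vectors of an admissible function, which contradicts (c). Therefore (3.6) has a solution.

For each unordered pair of nodes, taken in one of its two orders, define

$$\psi_{vw}(s,t)=\max_{p\in P}\big[c_{vw}(p)-L(u_v^p-s)^+-L(t-u_w^p)^+\big],\qquad\psi_{wv}(t,s)=-\psi_{vw}(s,t),$$

where $L>0$. These functions are continuous, isotone in the first variable, and antitone in the second. At $(s,t)=(u^q_v,u^q_w)$, both penalties vanish for a point $p\ne q$ only if $q>_{\sigma_v}p$ and $q<_{\sigma_w}p$, and in that case $c_{vw}(p)\le c_{vw}(q)$. For large $L$ we therefore have $\psi_{vw}(u^q_v,u^q_w)=c_{vw}(q)$ for all $q$.

Choose continuous isotone functions $\beta_v$ with $\beta_v(u_v^p)=b_v(p)$. For $\varepsilon>0$ the functions

$$\varphi_{vw}(s,t)=\psi_{vw}(s,t)+\frac{\beta_v(s)}{|V|-1}+\varepsilon(s-t)$$

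define a Birkhoff–Kellogg network. Its effluxes in the state $u^p$ differ from the right side of (3.6) by $O(\varepsilon)$. By (2.1), its response tends to $F$ on $P$ as $\varepsilon\to0$. Now let $P$ run through the initial segments of a dense sequence in general position. Lemma 2.6 gives (d).

Finally, let $F$ be conservative. The left side of (3.4) is then unchanged when $\rho(S)$ is replaced by

$$\rho(S)-\rho(\emptyset)-\sum_{p\in S}\lambda^\sigma(p)$$

for a fixed order $\sigma$. This function is admissible for every submodular $\rho$, as is seen by adding the points of $S$ one at a time in decreasing order. Hence (c) implies (3.4), for $P$ in general position, for all submodular functions. We may thus repeat the argument without the vectors $b_v$, and the resulting networks are conservative. $\square$

## 4. Conservative Elements with Three Terminals

To prove (3.4) for $n=3$, we shall construct one signed measure $\mu$ such that, for each $i$, the integral of $f_i$ against $\mu$ is at most the $i$-th term of (3.4). For a conservative element these three integrals add up to zero.

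For functions on an integer grid write $D_ih(z)=h(z-e^i)-h(z)$. We need the following inequality in the plane.

**Lemma 4.1.** *Let $1\le a,b\le m$ be integers. Suppose that $h:\{0,\dots,m\}^2\to R$ is isotone on the rectangle $\{(s,t)\mid s<a,\ t\ge b\}$ and vanishes outside it. Then, for every antitone $g:\{1,\dots,m\}^2\to R$,*

$$-\sum_{s,t=1}^m g(s,t)\,D_1D_2h(s,t)\le h(0,m)\,g(a,b).$$

*Proof.* The function $g$ is a constant minus a nonnegative combination of indicator functions of sets

$$Y=\{(s,t)\mid t>\theta_s\},\qquad m\ge\theta_1\ge\dots\ge\theta_m\ge0,$$

with integers $\theta_s$. Put $\nu(Y)=-\sum_YD_1D_2h$. It suffices to show that $\nu(Y)\ge h(0,m)$ when $(a,b)\in Y$, with equality for the whole square, and that $\nu(Y)\ge0$ otherwise. Summing first over $t$, we find

$$\nu(Y)=h(0,m)+\sum_{s=1}^a\big[h(s,\theta_s)-h(s-1,\theta_s)\big].\tag{4.1}$$

Suppose that $(a,b)\in Y$, that is, $\theta_a<b$. The terms of the sum with $\theta_s<b$ vanish. The others have $s<a$ and are nonnegative. For the whole square all $\theta_s$ are zero, and every term vanishes.

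If instead $\theta_a\ge b$, put $\theta_0=m$. Since $h(a,\theta_a)=0$, we can rearrange (4.1) as

$$\nu(Y)=\sum_{s=1}^a\big[h(s-1,\theta_{s-1})-h(s-1,\theta_s)\big].$$

All arguments lie in the rectangle, so every term is nonnegative. $\square$

**Theorem 4.2.** *Every $F\in\mathscr C_3$ is the limit, uniformly on bounded sets, of responses of conservative Birkhoff–Kellogg networks.*

*Proof.* We verify condition (c) of Theorem 3.2. Let $P$ consist of $m$ points in general position, and let $\rho$ be submodular. After an increasing change of each coordinate, which preserves the hypotheses on $F$, we may assume that $P\subset\{1,\dots,m\}^3$. Each plane $z_i=\text{const}$ of this grid then contains exactly one point of $P$.

For $y\in\{0,\dots,m\}^3$ let

$$S(y)=\{q\in P\mid q_i>y_i\text{ for at least two indices }i\},\qquad H(y)=\rho(S(y)),$$

and define $\mu=-\tfrac12D_1D_2D_3H$ on $\{1,\dots,m\}^3$.

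Fix $p\in P$ and put $h(s,t)=D_1H(p_1,s,t)$. The sets $S(p_1-1,s,t)$ and $S(p_1,s,t)$ can differ only in the point $p$. They do differ exactly when one, but not both, of the inequalities $p_2>s$ and $p_3>t$ holds. Thus $h$ vanishes outside the disjoint rectangles

$$Q'=\{s<p_2,\ t\ge p_3\},\qquad Q''=\{s\ge p_2,\ t<p_3\}.$$

On these rectangles,

$$h(s,t)=\rho(T\cup\{p\})-\rho(T),\qquad p\notin T=S(p_1,s,t).$$

The set $T$ shrinks as $(s,t)$ increases. By submodularity, $h$ is therefore isotone on $Q'$ and on $Q''$. At the corners $(0,m)$ and $(m,0)$ we have $T=\{q\mid q_1>p_1\}$, so that

$$h(0,m)=h(m,0)=\lambda^{\sigma_1}(p).$$

The function $g(s,t)=f_1(p_1,s,t)$ is antitone. Apply Lemma 4.1 to the part of $h$ on $Q'$ and, with $s$ and $t$ interchanged, to the part on $Q''$. Half the sum of the two inequalities is

$$\sum_{s,t=1}^m\mu(p_1,s,t)\,f_1(p_1,s,t)\le\lambda^{\sigma_1}(p)\,f_1(p).$$

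Sum over $p$. Since the construction of $\mu$ treats the three coordinates alike, we obtain

$$\sum_z\mu(z)f_i(z)\le\sum_{p\in P}\lambda^{\sigma_i}(p)f_i(p),\qquad i=1,2,3.$$

The three left sides add up to zero because $F$ is conservative. This proves (3.4). $\square$

Conservation was needed only in the last step. We have not been able to decide whether every member of $\mathscr D_3$ is 2-approximable.

## 5. Elements Which Cannot Be Approximated with Fewer Terminals

Let $n\ge4$ and $m=\lfloor n/2\rfloor$. Name the terminals $a_1,\dots,a_m,b_1,\dots,b_m$ and, if $n$ is odd, $c$. Call a pair of distinct terminals *red* if it has one of the forms

$$\{a_s,a_t\},\qquad\{a_s,b_s\},\qquad\{a_s,c\},$$

and *blue* otherwise. List the terminals in a fixed order beginning with $a_2,a_1,b_1$. For $X\subset N$, let $\Gamma(X)$ be the set of the first $|X|$ terminals in this list, except that

$$\Gamma(X)=\{a_2,b_1\}\qquad\text{if }X\text{ is a blue pair}.$$

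The mapping $\Gamma$ preserves inclusion and cardinality. Define

$$F^*(e^X)=e^X-e^{\Gamma(X)},\qquad X\subset N.\tag{5.1}$$

Extend $F^*$ to $[0,1]^n$ by multilinear interpolation, and then to $R^n$ by replacing each $x_i$ with its nearest point in $[0,1]$. Both steps preserve conservation and off-diagonal antitonicity. Hence $F^*\in\mathscr C_n$, and its components take values in $[-1,1]$.

For $n=4$, Theorem 3.2 already shows that $F^*$ is not 2-approximable. Let $P$ consist of the six vectors $e^X$ with $|X|=2$. Put $r(S)=\min(|S|,3)$, except that $r=2$ on the four triples $\{p\mid p_i=1\}$. This is the rank function of the complete quadrilateral, and $\rho(S)=r(S)-|S|/2$ is admissible. Let the coordinate orders at $a_1$ and $b_1$ begin, from the top, with

$$a_1a_2,\ a_1b_1,\ a_1b_2,\ a_2b_2\qquad\text{and}\qquad a_2b_1,\ b_1b_2,\ a_1b_1,\ a_1b_2.$$

The corresponding greedy vectors of $r$ are the indicators of the red and of the blue pairs. The term $-|S|/2$ contributes nothing, and the left side of (3.4) equals $4\cdot2-3\cdot3=-1$.

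For larger elements a different argument is needed. Define the *type* of $X\subset N$ as the vector

$$T(X)=2e^X+e^{\Gamma(X)}.$$

It is isotone in $X$. Its $i$-th component determines both $e^X_i$ and $f_i^*(e^X)$: the values $0,1,2,3$ of $T_i(X)$ correspond to the effluxes $0,-1,1,0$.

For distinct terminals $i,j,l$ write $(i,j)\to l$ if

$$\{i,l\}\text{ is red},\qquad\{j,l\}\text{ is blue},\qquad i\ne b_1,\qquad j\ne a_1.$$

In this case $T(\{i,l\})=T(\{l\})+2e^i+e^{a_1}$ and $T(\{j,l\})=T(\{l\})+2e^j+e^{b_1}$. The sets $\{i,a_1\}$ and $\{j,b_1\}$ are disjoint, and so

$$T(\{i,l\})\wedge T(\{j,l\})=T(\{l\})\qquad\text{whenever }(i,j)\to l.\tag{5.2}$$

The next lemma is a quantitative form of the fact that the red graph is indecomposable in the sense of Gallai (1967).

**Lemma 5.1.** *Let $X_0\subset X_1\subset\dots\subset N$ be such that $l\in X_{r+1}$ whenever $(i,j)\to l$ and $i,j\in X_r$. If $|X_r|\ge2$, then $X_{r+4}=N$.*

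*Proof.* For $s\ne t$ we have the following relations, those involving $c$ being omitted when $n$ is even:

$$(a_s,b_t)\to b_s,\qquad(a_s,c)\to b_s,\qquad(c,b_t)\to a_s,$$

$$(a_s,a_t)\to b_s\ \ (t\ne1),\qquad(b_s,b_t)\to a_s\ \ (s\ne1).$$

They show that $X_{r+2}$ contains both $a_s$ and $b_s$ for some $s$. Since $(a_s,b_s)\to a_t$ for $t\neq s$, and $(a_s,b_s)\to c$, the set $X_{r+3}$ contains every terminal except possibly some $b_t$. These are added in the next step by $(a_t,b_s)\to b_t$. $\square$

**Theorem 5.2.** *Let $n\ge4$, and let $R$ be the response of any solvable $(n-1)$-network with $n$ terminals, conservative or not. Then*

$$\max_{1\le|X|\le2}\|R(e^X)-F^*(e^X)\|_\infty\ge\frac1{2n^{14}}.\tag{5.3}$$

*Proof.* The plan is to recombine equilibria, by maxima and minima, into $n$ states which deviate from a common state on disjoint sets of nodes. Every element of the network misses one of these sets, and this will conflict with the balance of the flows.

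Let $\varepsilon$ be the left side of (5.3), and put $\eta=2n\varepsilon$. Let $P$ be the family of one- and two-point subsets of $N$, and choose an equilibrium $u^X$ over $e^X$ for each $X\in P$.

(1) We account for leakage by an additional symbol $0$, the ground. It carries no state, and its effluxes are

$$g_0^\alpha=-\sum_{v\in V_\alpha}g^\alpha_v,\qquad g_0=\sum_\alpha g_0^\alpha.$$

Each $g^\alpha_0$ is antitone. Since $F^*$ is conservative, $|g_0(u^X)|\le n\varepsilon$ for $X\in P$.

For each $v\in V\cup\{0\}$ choose a linear order $<_v$ on $P$, as follows.

- At an interior node, $X<_vY$ shall imply $u^X_v\le u^Y_v$.
- At a terminal $i$, $X<_iY$ shall imply $T_i(X)\le T_i(Y)$. This also gives $u^X_i\le u^Y_i$.
- At the ground, the three largest members of $P$ shall be $\{a_1,b_2\}>_0\{a_2,b_1\}>_0\{a_1,a_2\}$.

A *selection* is a mapping $\pi:V\cup\{0\}\to P$. The selections form a lattice, with $\wedge$ and $\vee$ taken at each $v$ in the order $<_v$. The *state* $u^\pi$ and the *type* $T(\pi)$ of a selection are given by

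$$u^\pi_v=u_v^{\pi(v)}\quad(v\in V),\qquad T_i(\pi)=T_i(\pi(i))\quad(i\in N).$$

Both preserve $\wedge$ and $\vee$. The constant selection with value $X$ is written $[X]$; it has state $u^X$ and type $T(X)$. We call $\pi$ *proper* if $T(\pi)=T(X)$ for some $X\in P$. The number

$$E(\pi)=\sum_{i\in N}f_i^*(e^{\pi(i)})$$

depends only on $T(\pi)$. It therefore vanishes for proper selections.

(2) Define the *residuals* of $\pi$ by

$$d^\alpha_v(\pi)=g^\alpha_v(u^\pi)-g^\alpha_v(u^{\pi(v)}),\qquad v\in V_\alpha\cup\{0\}.$$

For fixed $\alpha$ they depend only on the restriction of $\pi$ to $V_\alpha\cup\{0\}$. Let $d^+(\pi)$ and $d^-(\pi)$ be the sums of their positive and of their negative parts, taken over all $\alpha$ and $v$.

For each $\alpha$ the terms $g^\alpha_v(u^\pi)$ add up to zero. Moreover, $g_v(u^{\pi(v)})=0$ at every interior node. Hence

$$d^+(\pi)-d^-(\pi)=-\sum_{i\in N}r_i(e^{\pi(i)})-g_0(u^{\pi(0)}),$$

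and consequently

$$|d^+(\pi)-d^-(\pi)+E(\pi)|\le\eta.\tag{5.4}$$

Put $\Delta(\pi)=\eta+\max(d^+(\pi),d^-(\pi))$, so that $\Delta([X])=\eta$. We claim that

$$\Delta(\pi'')\le\Delta(\pi)+\Delta(\pi')\quad\text{if }\pi''\text{ is proper and equals }\pi\wedge\pi'\text{ or }\pi\vee\pi'.\tag{5.5}$$

Let $\pi''=\pi\wedge\pi'$, and suppose that $\pi''(v)=\pi(v)$. Then $u^{\pi''}\le u^\pi$, with equality at $v$ if $v\neq0$. Off-diagonal antitonicity, or the antitonicity of $g_0^\alpha$, gives $d^\alpha_v(\pi'')\ge d^\alpha_v(\pi)$. The same holds with $\pi'$ when $\pi''(v)=\pi'(v)$. Thus

$$d^-(\pi'')\le d^-(\pi)+d^-(\pi').$$

Since $\pi''$ is proper, (5.4) gives $d^+(\pi'')\le d^-(\pi'')+\eta$, and (5.5) follows. For $\pi\vee\pi'$ the roles of $d^+$ and $d^-$ are interchanged.

(3) For $l\in N$ define $\pi_0^l=[\{l\}]$ and

$$\pi^l_{r+1}=\pi^l_r\vee\bigvee_{(i,j)\to l}\Big(\big([\{i,l\}]\vee\pi_r^i\big)\wedge\big([\{j,l\}]\vee\pi^j_r\big)\Big).\tag{5.6}$$

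By induction, $\pi^l_r$ has type $T(\{l\})$. Indeed, the two inner joins have types $T(\{i,l\})$ and $T(\{j,l\})$, and by (5.2) their meet has type $T(\{l\})$. In particular, every operation in (5.6) produces a proper selection.

There are at most $(n-1)^2/4$ pairs $(i,j)$ with $(i,j)\to l$, and each contributes four selections to (5.6). Since $1+(n-1)^2\le n^2$, (5.5) gives $\Delta(\pi^l_r)\le n^{2r}\eta$. For $\pi^l=\pi_6^l$ we therefore have

$$d^+(\pi^l)\le(n^{12}-1)\eta,\qquad l\in N.\tag{5.7}$$

(4) Fix $v\in V\cup\{0\}$ and $Z\in P$, and put

$$X_r=\{l\in N\mid\pi^l_r(v)\ge_vZ\}.$$

By (5.6), these sets satisfy the hypothesis of Lemma 5.1, and $X_{r+1}$ is determined from $X_r$ by a rule which does not depend on $r$. If $|X_2|\ge2$, then $X_6=N$. Otherwise $X_0=X_1$ or $X_1=X_2$, and hence $X_6=X_2$. In all cases,

$$X_6=N\qquad\text{or}\qquad|X_6|\le1.\tag{5.8}$$

Let $\omega=\bigwedge_{l\in N}\pi^l$. At each node $v$, at most one index $l$ satisfies $\pi^l(v)\ne\omega(v)$. For if two did, the smaller of their two values could be taken as $Z$, contrary to (5.8).

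At the ground no index does. To see this, take first $Z=\{a_2,b_1\}$. The members of $P$ which are $\ge_0Z$ are two disjoint pairs, so $X_0=X_1=\emptyset$, and hence $X_6=\emptyset$. Next take $Z=\{a_1,a_2\}$. The terms of (5.6) belonging to $(a_2,b_2)\to a_1$ and $(a_1,b_1)\to a_2$ give $a_1,a_2\in X_1$, and hence $X_6=N$. Thus $\pi^l(0)=\{a_1,a_2\}$ for all $l$.

(5) Since $|V_\alpha|\le n-1$, there is for each $\alpha$ an index $l$ such that $\pi^l=\omega$ on $V_\alpha\cup\{0\}$. For this $\alpha$, the residuals of $\omega$ are those of $\pi^l$. By (5.7),

$$d^+(\omega)\le\sum_{l\in N}d^+(\pi^l)\le n(n^{12}-1)\eta.$$

On the other hand,

$$T(\omega)=\bigwedge_{l\in N}(2e^l+e^{a_2})=e^{a_2},$$

so that $E(\omega)=-1$, and (5.4) gives $d^+(\omega)\ge1-\eta$. Together these inequalities yield $1\le n^{13}\eta=2n^{14}\varepsilon$. $\square$

An element with at most $k$ terminals is itself a $k$-network. Theorems 4.2 and 5.2 therefore give the result announced in the Introduction.

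**Theorem 5.3.** *Let $k\ge2$. Every member of $\mathscr C_n$ is $k$-approximable if and only if $n\le\max(3,k)$. The same criterion holds for $\mathscr D_n$ whenever $(n,k)\ne(3,2)$.*

By (5.3), $F^*+\delta I$ with $0<\delta<1/(2n^{14})$ is an explicit surjective M-function which satisfies (1.2) and is not $(n-1)$-approximable. We conclude by showing that this behavior is typical.

**Theorem 5.4.** *Let $n\ge4$. In each of the spaces $\mathscr D_n$ and $\mathscr C_n$, the $(n-1)$-approximable elements form a closed, nowhere dense set. The surjective M-functions in $\mathscr D_n$ which are not $(n-1)$-approximable are dense in $\mathscr D_n$.*

*Proof.* Closedness follows from Lemma 2.6 and a diagonal argument. Given $F\in\mathscr D_n$ and $\delta>0$, put $\chi(t)=t-\min(\delta,t^+)$. This function is isotone and vanishes on $[0,\delta]$. The mapping

$$F_\delta(x)=F(\chi(x_1),\dots,\chi(x_n))+\delta F^*(x/\delta)$$

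is an element, is conservative if $F$ is, and tends to $F$ as $\delta\to0$. On $[0,\delta]^n$ it equals $F(0)+\delta F^*(x/\delta)$.

Suppose that $F_\delta$ were $(n-1)$-approximable. In the approximating networks, subtract $F(0)$ by means of constant one-terminal elements, and divide all states and effluxes by $\delta$. The new responses converge to $F^*$ on $[0,1]^n$, which contradicts Theorem 5.2. This proves the first statement.

By closedness, the surjective M-function $F_\delta+\gamma I$ also fails to be $(n-1)$-approximable for all sufficiently small $\gamma>0$. This proves the second. $\square$
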